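# A Short Consistency Proof for Optimal Transport Sensitivity Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected $p$-Wasserstein distance between the marginal and conditional laws of an output measures its sensitivity to an input. Borgonovo, Figalli, Plischke and Savaré estimate this quantity from a single sample by partitioning the input space, and their main theorem asserts that the estimator is consistent. We give a short, elementary proof. Rounding the output to finitely many values perturbs the estimator, in mean, by an amount that is bounded independently of the partition and the sample size. What remains is the error of a table of frequencies. We obtain convergence in mean for i.i.d. samples, outputs with a finite $p$-th moment, and deterministic partitions whose cells shrink while their expected counts diverge. The moment condition is implicit in the original statement, and an example shows that it cannot be deleted.

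## 1 Introduction

Analysts often have to rank the inputs of a simulator using one Monte Carlo sample. In *Probabilistic Sensitivity with Optimal Transport*, Borgonovo, Figalli, Plischke and Savaré (BFPS, henceforth) do so by splitting the range of an input into cells. They then average the Wasserstein distances between the outputs observed in each cell and the whole output sample. The main theorem supporting this method is their Proposition 15, which states that the average converges to the corresponding population index.

The difficulty is that the number of cells grows with the sample size. One faces more and more empirical transport problems, each with a random number of points and a changing underlying law. Convergence in a fixed cell does not settle the question.

We avoid studying these problems individually. The index and its estimator are both stable under $L^p$-small roundings of the output, uniformly in the partition. It is therefore enough to consider an output with finitely many values, for which the sampling error is controlled by binomial variances. The only theorem of optimal transport that we need is the triangle inequality.

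For i.i.d. data, deterministic partitions and a finite $p$-th output moment, one argument covers both the discrete and the absolutely continuous inputs considered by BFPS. It yields convergence in mean, and hence the convergence in probability that they assert. It does not require their assumptions that the partitions be nested and the conditional distances bounded.

Section 2 fixes notation and discusses earlier arguments. Section 3 states the results. Section 4 offers conclusions. The proofs are in Appendix A.

## 2 Background and Related Literature

### 2.1 Wasserstein Distances

Let $\mathcal Y$ be a Polish space with a continuous distance $\mathsf d$, for instance $\mathbb R^{n_Y}$ with a norm, and let $1\le p<\infty$. For Borel probability measures $\rho,\sigma$ on $\mathcal Y$ with set of couplings $\Pi(\rho,\sigma)$, put

$$W_p(\rho,\sigma)=\Big(\inf_{\pi\in\Pi(\rho,\sigma)}\int \mathsf d^p(y,z)\,\mathrm d\pi(y,z)\Big)^{1/p}.\tag{1}$$

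This is a metric on the set $\mathscr P_p(\mathcal Y)$ of laws with finite $p$-th moment [Villani, 2009, Chapter 6]. In particular,

$$|W_p(\rho,\sigma)-W_p(\rho',\sigma')|\le W_p(\rho,\rho')+W_p(\sigma,\sigma').\tag{2}$$

We write $\rho(f)=\int f\,\mathrm d\rho$ and use two explicit couplings. First, for a Borel map $q:\mathcal Y\to\mathcal Y$, sending each $y$ to $q(y)$ gives

$$W_p(\rho,q_\sharp\rho)\le\rho(r)^{1/p},\qquad r(y)=\mathsf d^p(y,q(y)).\tag{3}$$

Second, let $\rho$ and $\sigma$ be carried by a finite set of diameter $D$. Leaving their common mass in place and moving the rest arbitrarily gives

$$W_p(\rho,\sigma)\le D\,\|\rho-\sigma\|_1^{1/p},\qquad \|\rho-\sigma\|_1=\sum_y|\rho(\{y\})-\sigma(\{y\})|.\tag{4}$$

### 2.2 Sensitivity Measures and Their Estimation

Let $X$ be an input, or a group of inputs, with law $\mu$ on $\mathbb R^a$. Let the output $Y$ have law $\nu\in\mathscr P_p(\mathcal Y)$. Denote its conditional laws given $X=x$ and given $X\in A$ by $\nu_x$ and $\nu_A$. The sensitivity measure of BFPS is

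$$\xi=\mathbb E[W_p(\nu,\nu_X)].\tag{5}$$

For $p=1$, this is the numerator of the Wasserstein correlation of Wiesel [2022].

We know of three arguments for the consistency of partition estimators of (5). BFPS first send the sample size to infinity on a fixed partition, and then refine the partition through Riemann–Stieltjes sums. Their statement takes the two limits simultaneously, which calls for an estimate that is uniform over partitions. Their proof does not supply one.

A second route uses the adapted empirical measure of Backhoff et al. [2022], which moves both inputs and outputs to a grid depending on the sample size. Its consistency on a cube is derived from empirical Wasserstein rates, a concentration bound, and the theorems of Lusin and Dugundji. Wiesel [2022] deduces consistency of the resulting estimator of (5) through (2). See Acciaio and Hou [2022] for unbounded supports, and Ansari and Wiesel [2026] for other Lipschitz functionals.

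The third route is the closest to ours. For Euclidean outputs with finite $p$-th moment, Dombry et al. [2023] show that local averages satisfying the conditions of Stone [1977] estimate $\nu_X$ consistently in $W_p$. Checking those conditions for partitions and applying (2) gives the Euclidean case of the BFPS theorem, so it is the proof, rather than the fact of consistency, that we contribute. Their argument combines Stone's theorem, the one-dimensional quantile formula and truncation. It then reaches higher dimensions through the max-sliced Wasserstein distance, a covering of the sphere and uniform integrability. Our first step parallels their truncation. Because we round to a finite set, none of the other tools is needed.

Our ingredients are classical. Discretization is a standard device for empirical Wasserstein distances [Dudley, 1969, Boissard and Le Gouic, 2014]. Our last step is the usual bias and variance argument for histograms [Devroye et al., 1996, Chapter 6], and Györfi and Kohler [2007] treat partition estimates of discrete conditional laws in total variation. We prove what we need from these ideas. Given-data consistency is also addressed in the later article of Borgonovo et al. [2025]. We use nothing from it, and the comparison above does not cover its proofs.

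## 3 Estimation

### 3.1 Asymptotic Consistency

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$. For each $N$, let $P_N$ be a deterministic, finite or countable Borel partition of a set of full $\mu$-measure. We discard null cells and write $A_N(x)$ for the cell containing $x$.

Let $\hat\mu$ and $\hat\nu$ be the empirical laws of the first $N$ inputs and outputs. Let $\hat\nu_A$ be the empirical law of those $Y_i$, $i\le N$, for which $X_i\in A$. For an empty cell, set $\hat\nu_A=\hat\nu$. The given-data estimator is

$$\hat\xi_N=\sum_{A\in P_N}w_A\,W_p(\hat\nu,\hat\nu_A).\tag{6}$$

Here one uses either the *exact weights* $w_A=\mu(A)\mathbf 1\{\hat\mu(A)>0\}$ or the *empirical weights* $w_A=\hat\mu(A)$. The first choice is Equation (38) of BFPS, with empty cells contributing zero. The second also appears in their proof.

**Definition 1.** *The sequence $(P_N)$ is admissible if*

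$$\operatorname{diam}A_N(X)\to0\quad\text{and}\quad N\mu(A_N(X))\to\infty\qquad\text{in probability.}\tag{7}$$

These are the familiar requirements for histogram rules: a typical cell is small, yet expects many observations.

**Theorem 2.** *Let $\nu\in\mathscr P_p(\mathcal Y)$ and let $(P_N)$ be admissible. Then, for either choice of weights,*

$$\lim_{N\to\infty}\mathbb E|\hat\xi_N-\xi|=0.$$

*Admissibility holds in particular in the following cases.*

1. *$X$ is discrete, with finitely or countably many values, and the cells are its atoms.*
2. *$X$ has any law, $P_N$ has $M_N$ cells, $M_N/N\to0$, and $\max_{A\in P_N}\operatorname{diam}A\to0$.*

Items 1 and 2 contain Cases 1 and 2 of Proposition 15 in BFPS. Indeed, a proper partition refining strategy (their Definition 14) is a nested sequence that satisfies the conditions of item 2 and has $M_N\uparrow\infty$.

Definition 1 also accommodates unbounded continuous inputs, which finitely many cells of finite diameter cannot cover. For a real input, one may use $\lceil\sqrt N\rceil$ equal subintervals of $[-\log N,\log N]$ together with the two tails.

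### 3.2 The Moment Condition

BFPS introduce $W_p$ as a metric on $\mathscr P_p(\mathcal Y)$ and use its continuity there. Their Proposition 15 does not repeat the moment condition, and asks that $W_p(\nu,\nu_X)$ be bounded. If one reads (1) outside $\mathscr P_p(\mathcal Y)$, boundedness alone is not sufficient in either case.

**Example 3.** *Let $Y$ be standard Cauchy and independent of $X$, so that $W_p(\nu,\nu_X)=0$ and $\xi=0$. Let $X$ be either a fair coin with $M=2$ cells, or uniform on $[0,1]$ with $M$ equal intervals, where $M$ is the largest power of two not exceeding $\max\{2,\sqrt N\}$. With exact weights, $\liminf_N\mathbb P[\hat\xi_N>1]\ge1/2$ for every $p\ge1$.*

### 3.3 Two Consequences of the Proof

**Corollary 4.** *Let $\nu\in\mathscr P_p(\mathcal Y)$ and let $(P_N)$ be admissible.*

1. *With empirical weights, $\hat\xi_N\to\xi$ almost surely.*
2. *Theorem 2 and item 1 remain true if $W_p$ is replaced in (5) and (6) by any $\zeta:\mathscr P_p(\mathcal Y)^2\to\mathbb R$ such that*
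$$|\zeta(\rho,\sigma)-\zeta(\rho',\sigma')|\le W_p(\rho,\rho')+W_p(\sigma,\sigma').$$

For Euclidean outputs and $p=2$, item 2 applies to the Wasserstein–Bures semimetric, which satisfies the triangle inequality and is at most $W_2$ [Gelbrich, 1990]. The corresponding estimator, computed from the means and covariances of $\hat\nu$ and $\hat\nu_A$, is thus consistent under the same assumptions.

## 4 Conclusions

For i.i.d. data with a finite $p$-th output moment and admissible deterministic partitions, consistency of the given-data estimator reduces to the convergence of a table of frequencies. The dimension of the output and the regularity of $x\mapsto\nu_x$ play no role. The rounding occurs only in the analysis, so the estimator is unchanged. We have not addressed data-dependent partitions, entropic estimators or rates of convergence.

## A Proofs

**Proof of Theorem 2.**

*Step 1: Rounding the output.* Let $(y_k)$ be dense in $\mathcal Y$, and let $q(y)$ be the first among $y_1,\dots,y_L$ that is nearest to $y$. As $L\to\infty$, the function $r(y)=\mathsf d^p(y,q(y))$ decreases to zero and is dominated by the $\nu$-integrable function $\mathsf d^p(y,y_1)$. Given $\varepsilon>0$, we can therefore fix $L$ with $\nu(r)\le\varepsilon^p$.

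Condition on the cells in which $X_1,\dots,X_N$ fall. This fixes the weights, and each $Y_i$ with $X_i\in A$ then has law $\nu_A$. Since $w_A$ vanishes on empty cells and $\mathbb E[w_A]\le\mu(A)$,

$$\mathbb E\sum_Aw_A\hat\nu_A(r)=\sum_A\mathbb E[w_A]\,\nu_A(r)\le\nu(r)\le\varepsilon^p.$$

Let $\xi'$ and $\hat\xi_N'$ be the index and the estimator for the output $q(Y)$. They are obtained by pushing every output law in (5) and (6) forward by $q$. By (2), (3) and Jensen's inequality, with $\sum_Aw_A\le1$,

$$|\xi-\xi'|\le2\nu(r)^{1/p},\qquad |\hat\xi_N-\hat\xi_N'|\le\hat\nu(r)^{1/p}+\Big(\sum_Aw_A\hat\nu_A(r)\Big)^{1/p}.\tag{8}$$

Taking expectations and using Jensen's inequality again gives, for every $N$,

$$\mathbb E|\hat\xi_N-\xi|\le4\varepsilon+\mathbb E|\hat\xi_N'-\xi'|.$$

Hence we may assume that $Y$ takes its values in a finite set, with $L$ points and diameter $D$.

*Step 2: Reduction to frequencies.* Define the sampling error and the bias

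$$\Delta_N=\sum_A\|\hat\mu(A)\hat\nu_A-\mu(A)\nu_A\|_1,\qquad b_N=\mathbb E\|\nu_{A_N(X)}-\nu_X\|_1.$$

Thus $\Delta_N$ is the $\ell^1$ error of the table of frequencies of the events $\{X\in A,\,Y=y\}$. Summing the table over $A$, or over $y$, gives

$$\|\hat\nu-\nu\|_1\le\Delta_N,\qquad\sum_A|w_A-\mu(A)|\le\sum_A|\hat\mu(A)-\mu(A)|\le\Delta_N.$$

Consequently,

$$\sum_A\mu(A)\|\hat\nu_A-\nu_A\|_1\le\sum_A|\mu(A)-\hat\mu(A)|+\Delta_N\le2\Delta_N.$$

As $W_p\le D$, replacing $w_A$ by $\mu(A)$ in (6) costs at most $D\Delta_N$. Then (2), (4) and Jensen's inequality yield

$$\begin{aligned}|\hat\xi_N-\xi|&\le D\Delta_N+W_p(\hat\nu,\nu)+\int W_p(\hat\nu_{A_N(x)},\nu_x)\,\mathrm d\mu(x)\\&\le D\big(\Delta_N+\Delta_N^{1/p}+(2\Delta_N+b_N)^{1/p}\big).\end{aligned}\tag{9}$$

This bound is concave in $\Delta_N$, so it suffices to show that $\mathbb E\Delta_N\to0$ and $b_N\to0$.

*Step 3: The two errors vanish.* The frequency of an event of probability $s$ is nonnegative, with mean $s$ and variance at most $s/N$. Its mean absolute error is therefore at most $\min\{2s,\sqrt{s/N}\}$. Each cell $A$ contributes $L$ events with $s\le\mu(A)$. By (7) and bounded convergence,

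$$\mathbb E\Delta_N\le L\sum_A\min\Big\{2\mu(A),\sqrt{\mu(A)/N}\Big\}=L\,\mathbb E\min\Big\{2,\big(N\mu(A_N(X))\big)^{-1/2}\Big\}\to0.$$

Next, let $T_Nf(x)$ be the $\mu$-average of $f$ over $A_N(x)$. If $f$ is bounded and Lipschitz, then

$$|T_Nf(x)-f(x)|\le\min\{2\sup|f|,\ \operatorname{Lip}(f)\operatorname{diam}A_N(x)\},$$

so $T_Nf\to f$ in $L^1(\mu)$ by (7). Such functions are dense in $L^1(\mu)$ and each $T_N$ is a contraction, so the convergence holds for every $f\in L^1(\mu)$. Applying it to the $L$ functions $f(x)=\nu_x(\{y\})$ gives $b_N\to0$. This proves the convergence.

*The two special cases.* In item 1, the cells have diameter zero and $N\mu(\{X\})\to\infty$ almost surely. In item 2, the diameters tend to zero by assumption, and $\mathbb P[N\mu(A_N(X))\le t]\le tM_N/N\to0$ for every $t>0$. ∎

**Proof of the claim in Example 3.** All cells are occupied with probability at least $1-Me^{-N/M}$, which tends to one. On this event, let $\bar Y_1,\dots,\bar Y_M$ be the cell means and $\bar Y$ the overall mean. Since $W_p$ dominates the difference of the means and $M$ is even,

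$$\hat\xi_N\ge\frac1M\sum_{m=1}^M|\bar Y_m-\bar Y|\ge\Big|\frac1M\sum_{m=1}^M(-1)^m\bar Y_m\Big|.$$

Given the inputs, the last average is a linear combination of independent standard Cauchy variables whose coefficients have absolute values summing to one. It is therefore standard Cauchy, and its modulus exceeds one with probability $1/2$. ∎

**Proof of Corollary 4.** *Item 1.* With empirical weights, $\sum_Aw_A\hat\nu_A=\hat\nu$. By (8) and the strong law of large numbers, $\limsup_N|\hat\xi_N-\hat\xi_N'|\le2\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence, we may again assume that $Y$ has finitely many values.

The inequality of McDiarmid [1989] states that if a function of $N$ independent variables changes by at most $c$ when any one of them is altered, then it exceeds its mean by $t>0$ with probability at most $\exp(-2t^2/(Nc^2))$. For $\Delta_N$ we can take $c=2/N$, so that

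$$\mathbb P[\Delta_N\ge\mathbb E\Delta_N+t]\le e^{-Nt^2/2}.$$

By Step 3 and the Borel–Cantelli lemma, $\Delta_N\to0$ almost surely. The claim follows from (9).

*Item 2.* We used only two properties of the function averaged in (5) and (6). One is (2), which is now the hypothesis on $\zeta$. The other is boundedness on laws carried by a finite set, used to change the weights in (9). For such laws, $|\zeta|\le|\zeta(\delta_y,\delta_y)|+2D$, where $y$ is any point of the set. This constant replaces $D$ in the term $D\Delta_N$. ∎

## References

B. Acciaio and S. Hou. Convergence of adapted empirical measures on $\mathbb R^d$. arXiv:2211.10162, 2022.

J. Ansari and J. Wiesel. Dependence measures via adapted optimal transport: Stability and rates of convergence. arXiv:2606.07354, 2026.

J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability*, 32(1), 2022. arXiv:2002.07261.

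E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50(2):539–563, 2014.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré (BFPS). Probabilistic sensitivity with optimal transport. Manuscript.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Global sensitivity analysis via optimal transport. *Management Science*, 71(5), 2025. doi:10.1287/mnsc.2023.01796.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

C. Dombry, T. Modeste, and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1):40–50, 1969.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

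L. Györfi and M. Kohler. Nonparametric estimation of conditional distributions. *IEEE Transactions on Information Theory*, 53(5), 2007.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 28(4), 2022. arXiv:2102.00356.
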